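\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\xr}{\xi^{\mathrm{ret}}}

\begin{document}
\title{Community Bail Funds with Blocking:\\ Sharp Error Bounds and Time Horizons for the Fluid Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A community bail fund (CBF) collects donations, posts bail, and recovers part of each payment after trial. Zhang and Pender showed that, on a fixed time interval and under a Lipschitz condition, the scaled balance of a CBF with blocking converges in probability to the solution of a delay equation. This paper determines how accurate that approximation is, and for how long. We first prove an almost sure fluid limit for every monotone payout policy, assuming of the donation and bail sizes only that they have finite means. With finite variances and positive mean poundage $p^*$, the error on $[0,T]$ at scale $\eta$ is $O(\sqrt{T/\eta}/p^*)$. Our main result assumes light-tailed sizes and $p^*>0$. It gives the order of the maximal error, by matching upper and lower bounds, for all $\eta$ and $T\ge1/\eta$, as an explicit functional of the fluid path. The constants depend on neither the policy nor the trial-time distribution. Finally, we evaluate this functional for the blocking model. With exponential sizes and finite mean trial time, the fluid limit holds on $[0,T_\eta]$ exactly when $\log T_\eta=o(\eta)$ if donations fall short of the poundage on requested bail, and exactly when $T_\eta=o(\eta)$ otherwise.
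\end{abstract}

\section{Introduction}

\subsection{Background: Community Bail Funds}

A community bail fund (CBF) pays bail for defendants who would otherwise wait for trial in jail. Its money revolves. When a case closes, the court returns the payment less a fraction called the poundage, and donations have to replace what is lost. When the balance is low, requests are turned away.

Gunluk, Zhang and Pender \cite{GZP} introduced a stochastic model of such a fund and studied it by simulation. Zhang and Pender \cite{ZP} then gave a fluid limit for the model with blocking. Their main theorem states that the balance $M_\eta$ at scale $\eta$ satisfies
\begin{equation}\label{eq:ZP}
\sup_{t\le T}|M_\eta(t)-m(t)|\overset{P}{\longrightarrow}0\qquad\text{for each fixed }T,
\end{equation}
where $m$ solves a distributed delay equation. They take the sizes to be exponential, and their proof applies Gronwall's lemma under the condition $\sup_x xf_b(x)<\infty$ on the bail density.

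This leaves two practical questions. Bail is commonly set at round amounts, so its distribution need not have a density. A fund also operates over many trial cycles, whereas a Gronwall bound deteriorates exponentially in $T$. In this paper we remove the density condition. For light-tailed sizes and positive mean poundage, we then find the order of the left side of \eqref{eq:ZP} jointly in $T$ and $\eta$.

\subsection{Connection to Loss Queues and Volterra Equations}

Fluid limits with blocking and delay also arise for many-server loss queues. Chakraborty and Honnappa \cite{CH} and Wang and Chakraborty \cite{WC1} describe them by discontinuous Volterra equations. Wang and Chakraborty \cite{WC2} recast the limit as a Volterra--Skorokhod reflection, and use a resolvent to prove that the reflection map is Lipschitz, with a constant depending on $T$. In those models blocking occurs at a capacity boundary. In a CBF it occurs at every level in the support of the bail distribution.

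Volterra equations with a monotone nonlinearity are classical. Kiffe and Stecher \cite{KS} study existence and uniqueness for maximal monotone operators, Levin \cite{Le} studies qualitative behavior, and Engler \cite{En} bounds the difference of two solutions by the variation of the difference of their inputs. Our noise is not small in variation, so we compare solutions in the uniform norm, adapting the contraction argument of Harrison and Reiman \cite{HR}.

Long horizons are well understood for density-dependent Markov chains with smooth rates and an exponentially stable equilibrium; see Prodhomme \cite{Pr} and the references there. The balance of a CBF is not Markov, and our main theorem assumes neither smoothness nor the existence of an equilibrium. Its form is modeled on the formula $\E\max_n\sigma_n|G_n|\asymp\max_n\sigma_n\sqrt{\log(n+1)}$ for independent standard Gaussians $G_n$ and decreasing $\sigma_n$ (see \cite{vH}). The proofs also use chaining with level-dependent truncation, an idea from empirical process theory \cite{Os}, and the usual change-of-measure lower bound of large deviations theory.

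\section{Constructing Stochastic Models for CBFs}

Donations and bail requests arrive according to independent Poisson processes $N^d_\eta(t)=N^d(\eta t)$ and $N^b_\eta(t)=N^b(\eta t)$, of rates $\eta\lambda_d>0$ and $\eta\lambda_b>0$. The donations $d_i>0$ are i.i.d. The $j$th request arrives at time $a_j$ and has size $b_j>0$, poundage $p_j\in[0,1]$ and trial time $s_j\in(0,\infty)$. The triples $(b_j,p_j,s_j)$ are i.i.d., and $b_j$ is independent of $(p_j,s_j)$. The two sequences of marks are independent of each other and of the arrivals. We always assume that $d^*=\E d$ and $b^*=\E b$ are finite. We say that the sizes are \emph{light-tailed} if $\E e^{\kappa d}+\E e^{\kappa b}<\infty$ for some $\kappa>0$.

\subsection{Monotone Payout Policies}

A \emph{monotone policy} is a measurable function $\pi(x,b)\in[0,b]$ that is nondecreasing in $x\in\mathbb R$. It is the amount paid on a request of size $b$ when the scaled balance is $x$. With $w_j=\pi(M_\eta(a_j-),b_j)$ and $M_0\ge0$, the scaled balance is
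\begin{equation}\label{eq:model}
M_\eta(t)=M_0+\underbrace{\frac1\eta\sum_{i=1}^{N^d_\eta(t)}d_i}_{\text{donated}}
-\underbrace{\frac1\eta\sum_{j=1}^{N^b_\eta(t)}w_j}_{\text{paid}}
+\underbrace{\frac1\eta\sum_{j=1}^{N^b_\eta(t)}(1-p_j)w_j\one\{a_j+s_j\le t\}}_{\text{returned}}.
\end{equation}
The mean payout rate $h(x)=\lambda_b\E\pi(x,b)$ is nondecreasing, with values in $[0,\lambda_bb^*]$.

\subsection{The Blocking Model}

The \emph{blocking model} is the case $\pi(x,b)=b\one\{x\ge b\}$. Then \eqref{eq:model} is the right-continuous version of the process $M^{B,R}_\eta$ of \cite{ZP}, and $h=\lambda_bH$ with $H(x)=\E[b;\,b\le x]$. The infinite acceptance model of \cite{ZP} is the case $\pi(x,b)=b$. Partial fulfillment is treated in Corollary \ref{cor:partial}.

\subsection{Notation of Paper}

\begin{center}
\begin{tabular}{|c|l|}
\hline
$\delta=\lambda_dd^*$, $\ \beta=\lambda_bb^*$ & rates at which money is donated and requested\\ \hline
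$p^*=\E p$, $\ q=1-p^*$ & mean fractions lost and returned\\ \hline
$\sigma^2$ & $\lambda_d\E d^2+\lambda_b\E b^2$\\ \hline
$\mu$ & return measure $\E[1-p;\,s\in\cdot\,]$, of mass $q$\\ \hline
$U$, $\ U_T$ & renewal measure $\sum_{n\ge0}\mu^{*n}$, and $U([0,T])$\\ \hline
$h_-$, $\ h_+$ & left and right limits of $h$\\ \hline
$\|x\|_T$ & $\sup_{0\le t\le T}|x(t)|$\\ \hline
$x(I)$, $\ |I|$ & $x(t)-x(u)$ and $t-u$, for an interval $I=(u,t]$\\ \hline
$\osc_Ix$ & $\sup|x(J)|$ over intervals $J\subset I$\\ \hline
\end{tabular}
\end{center}
Functions of time vanish on $(-\infty,0)$, and $\mu*x(t)=\int x(t-s)\,\mu(ds)$. Since $s>0$, we have $U_T<\infty$. If $p^*>0$, then $U$ has total mass $1/p^*$. The positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

\section{Fluid Limit for General Bail Distributions}\label{sec:fluid}

\subsection{The Fluid Model}

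\begin{definition}\label{def:fluid}
(Fluid Solution) A fluid solution is a pair $(m,A)$, with $A(t)=\int_0^t\alpha(u)\,du$, such that
\begin{equation}\label{eq:fluid}
m(t)=M_0+\delta t-A(t)+\mu*A(t)\ \text{ for }t\ge0,\qquad h_-(m(t))\le\alpha(t)\le h_+(m(t))\ \text{ a.e.}
\end{equation}
\end{definition}

In the blocking model with $b$ atomless and $p$ independent of $s$, this is the equation of \cite{ZP}:
\begin{equation}\label{eq:ZPeq}
m(t)=M_0+\lambda_dd^*t-\lambda_b\int_0^tH(m(u))\bigl[1-(1-p^*)\P(s\le t-u)\bigr]du .
\end{equation}
Example \ref{ex:atom} shows that the inequalities in \eqref{eq:fluid} are needed when $b$ has atoms.

\subsection{Convergence to the Fluid Limit}

Put $A_\eta(t)=\int_0^th(M_\eta(u))\,du$. Let $\xi^d$, $\xi^b$ and $\xr$ be the three labeled terms of \eqref{eq:model}, centered by $\delta t$, $A_\eta$ and $\mu*A_\eta$ respectively. Then
\begin{equation}\label{eq:decomp}
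M_\eta(t)=M_0+\delta t+\xi(t)-A_\eta(t)+\mu*A_\eta(t),\qquad \xi=\xi^d-\xi^b+\xr .
\end{equation}
Thus $M_\eta$ solves the fluid equation with a perturbed input, and we proceed in two steps:
\begin{enumerate}
\item Bound the effect of a perturbation, using only monotonicity (Lemma \ref{lem:comp}).
\item Bound the perturbation $\xi$ (Lemma \ref{lem:noise}).
\end{enumerate}

\begin{lemma}\label{lem:comp}
(Comparison) For $i=1,2$, let $f_i$ be locally bounded, let $A_i$ be Lipschitz with $A_i(0)=0$, and put $x_i=f_i-A_i+\mu*A_i$. Let $\epsilon,\gamma\ge0$. Suppose that, for a.e.\ $t$ and $\{i,j\}=\{1,2\}$,
\[
x_i(t)<x_j(t)-\epsilon\quad\Longrightarrow\quad A_i'(t)\le A_j'(t)+\gamma .
\]
Then, with $\Delta=\|f_1-f_2\|_T+\epsilon+\gamma T$, we have $\|A_1-A_2\|_T\le U_T\Delta$ and $\|x_1-x_2\|_T\le2U_T\Delta$.
\end{lemma}
\begin{proof} See Appendix \ref{app:comp}. \end{proof}

\begin{lemma}\label{lem:noise}
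(Maximal Inequality for the Centered Components) Let $I$ be a bounded interval. For every monotone policy, $\|\osc_I\xi\|_{L^2}\le C\sigma\sqrt{|I|/\eta}$ with a universal constant $C$. If the sizes are light-tailed, then for all real $k\ge2$,
\[
\|\osc_I\xi\|_{L^k}\le C\Bigl(\sqrt{k|I|/\eta}+k/\eta\Bigr),
\]
where $C$ depends only on $\lambda_d$, $\lambda_b$ and the laws of $d$ and $b$.
\end{lemma}
\begin{proof} See Appendix \ref{app:noise}. \end{proof}

\paragraph{Remark.} The argument in \cite{ZP} treats $\xr$ as a martingale, which it is not in general. For instance, if $s\equiv1$ and $p\equiv0$, then $\xr(t)=\xi^b(t-1)$ is known one time unit in advance. Lemma \ref{lem:noise} replaces that step.

\begin{theorem}\label{thm:fluid}
(Fluid Limit for Monotone Policies) For every monotone policy there is exactly one fluid solution. For each $T$, $\|M_\eta-m\|_T\to0$ almost surely as $\eta\to\infty$ through the integers. If $\sigma<\infty$, then for all $\eta,T>0$,
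\begin{equation}\label{eq:rate}
\bigl(\E\|M_\eta-m\|_T^2\bigr)^{1/2}\le C\sigma U_T\sqrt{T/\eta},
\end{equation}
where $C$ is universal, and $U_T\le1/p^*$ when $p^*>0$.
\end{theorem}
\begin{proof} See Appendix \ref{app:fluid}. \end{proof}

\begin{example}\label{ex:atom}
In the blocking model let $b\equiv1$, $M_0=1$, $0<p^*<1$ and $\delta\le p^*\beta$, so that $h(x)=\beta\one\{x\ge1\}$. The pair $m\equiv1$, $\alpha(t)=\delta U_t$ satisfies \eqref{eq:fluid}, so it is the fluid solution. Near $t=0$ we have $\alpha(t)<\beta=h(m(t))$. By uniqueness, \eqref{eq:ZPeq} has no solution.
\end{example}

\subsection{Partial Fulfillment and Blocking on the Unscaled Balance}

The blocking model compares a request with the scaled balance. One can instead compare it with the cash $\eta M_\eta$, and either block it or pay what is available:
\begin{equation}\label{eq:literal}
\pi_\eta(x,b)=b\one\{\eta x\ge b\}\qquad\text{or}\qquad\pi_\eta(x,b)=b\wedge(\eta x)^+ .
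\end{equation}
Let $m^\circ$ be the fluid solution for the policy $b\one\{x>0\}$. It is nonnegative, since its derivative is at least $\delta$ wherever it is negative. It is the reflection at zero, in the sense of \cite{WC2}, of the infinite acceptance fluid path.

\begin{corollary}\label{cor:partial}
If $\sigma<\infty$, then under either policy in \eqref{eq:literal} the bound \eqref{eq:rate} holds with $m^\circ$ in place of $m$.
\end{corollary}
\begin{proof}
The payout rate of $\pi_\eta$ is zero for $x\le0$, and is at least $\beta-\lambda_b\E[b;\,b>\eta\epsilon]\ge\beta-\sigma^2/(\eta\epsilon)$ for $x>\epsilon$. The payout rate of $m^\circ$ is $\beta$ wherever $m^\circ>0$. Hence Lemma \ref{lem:comp} applies to $M_\eta$ and $m^\circ$ with $\gamma=\sigma^2/(\eta\epsilon)$. Take $\epsilon=\sigma\sqrt{T/\eta}$ and use Lemma \ref{lem:noise}.
\end{proof}

\section{The Order of the Fluid Error}\label{sec:order}

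Throughout this section $p^*>0$.

\subsection{Slack Intervals}

The bound \eqref{eq:rate} ignores the fact that the policy pushes the balance back toward the fluid path. If the balance stayed at $m+r$ or at $m-r$ during an interval $I\subset(0,\infty)$, the total push would be, respectively,
\[
\Gamma_r^+(I)=\int_I\bigl[h(m(t)+r)-\alpha(t)\bigr]dt,\qquad
\Gamma_r^-(I)=\int_I\bigl[\alpha(t)-h(m(t)-r)\bigr]dt .
\]
For $r>0$, both integrands lie in $[0,\beta]$ almost everywhere.

\begin{definition}\label{def:rho}
(Error Scale) An interval $I$ is \emph{$r$-slack} if $\min\{\Gamma^+_r(I),\Gamma^-_r(I)\}\le r$. A level $r>0$ is \emph{admissible} if, for some $n\ge1$, the interval $(0,T]$ contains $n$ disjoint $r$-slack intervals of length
\[
\ell=\frac{\eta r^2}{\log(n+1)} .
\]
The \emph{error scale} $\rho_\eta(T)$ is the supremum of the admissible levels.
\end{definition}

On a slack interval the policy is too weak to undo a deviation of order $r$. The length $\ell$ is chosen so that the largest of $n$ independent fluctuations, each of standard deviation $\sqrt{\ell/\eta}$, has order $r$. Note that $\rho_\eta(T)$ is deterministic, and that subintervals of slack intervals are slack.

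\begin{lemma}\label{lem:range}
If $\eta T\ge1$, then $c\log(1+\eta T)/\eta\le\rho_\eta(T)\le\sqrt{T/\eta}$, where $c$ depends only on $\beta$.
\end{lemma}
\begin{proof}
An admissible $r$ satisfies $\eta r^2=\ell\log(n+1)\le n\ell\le T$. For the lower bound put $c_1=\min(1,1/\beta)$, $n=\lfloor\sqrt{\eta T}\rfloor$ and $r=c_1\log(n+1)/\eta$. Then $\ell=c_1r\le r/\beta$, so every interval of length $\ell$ is $r$-slack. Also $n\ell\le n^2/\eta\le T$. Thus $r$ is admissible, and it remains to note that $(n+1)^3\ge1+\eta T$.
\end{proof}

\subsection{Matching Upper and Lower Bounds}

Write $z=M_\eta-m$ and $B=A_\eta-A$. By \eqref{eq:fluid} and \eqref{eq:decomp}, $z=\xi-B+\mu*B$. Convolution with $U$ removes the delay from the feedback term. Indeed, with $Z=U*z$ and $W=U*\xi$,
\begin{equation}\label{eq:ZW}
Z=W-B,\qquad z=Z-\mu*Z,\qquad p^*\|Z\|_T\le\|z\|_T\le2\|Z\|_T .
\end{equation}
We have $\osc_IW\le\int\osc_{I-s}\xi\,U(ds)$. For light-tailed sizes, Lemma \ref{lem:noise} and Minkowski's inequality therefore give
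\begin{equation}\label{eq:Wosc}
\|\osc_IW\|_{L^k}\le\frac{C}{p^*}\Bigl(\sqrt{k|I|/\eta}+k/\eta\Bigr),\qquad k\ge2 .
\end{equation}

\begin{lemma}\label{lem:exc}
(Excursion Bound) For every $r>0$, every $t\ge0$ and either choice of sign,
\[
\pm Z(t)\le r+\sup_{0\le u\le t}\Bigl\{\mu*|Z|(u)\pm W((u,t])-\Gamma_r^\pm((u,t])\Bigr\}.
\]
\end{lemma}
\begin{proof}
We treat the plus sign; the other is symmetric. Since $z(0)=0$, we can define $u_0=\sup\{u\in[0,t]:z(u)\le r\}$. Choose $u_n\in[0,u_0]$ with $u_n\to u_0$ and $z(u_n)\le r$. Then $Z(u_n)\le r+\mu*|Z|(u_n)$ by \eqref{eq:ZW}. On $(u_0,t]$ we have $M_\eta>m+r$, so $B((u_0,t])\ge\Gamma^+_r((u_0,t])$. Now write $Z(t)=Z(u_n)+W((u_n,t])-B((u_n,t])$, and use the continuity of $B$ and $\Gamma_r^+$ as $n\to\infty$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
(Order of the Fluid Error) Suppose that the sizes are light-tailed and $p^*>0$. There are constants $c,C>0$, depending only on $\lambda_d$, $\lambda_b$, $p^*$ and the laws of $d$ and $b$, with the following property. For every monotone policy, initial capital and trial-time distribution, and for all $\eta,T,y>0$ with $\eta T\ge1$,
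\[
\P\bigl(\|M_\eta-m\|_T>y\rho_\eta(T)\bigr)\le Ce^{-cy},\qquad
\P\bigl(\|M_\eta-m\|_T\ge c\rho_\eta(T)\bigr)\ge c .
\]
In particular,
\[
\E\sup_{t\le T}|M_\eta(t)-m(t)|\asymp\rho_\eta(T).
\]
For horizons $T_\eta\ge1$, we have $\|M_\eta-m\|_{T_\eta}\to0$ in probability as $\eta\to\infty$ if and only if $\rho_\eta(T_\eta)\to0$.
\end{theorem}
\begin{proof}
The two probability bounds are proved in Appendices \ref{app:upper} and \ref{app:lower}. The other statements follow from them at once.
\end{proof}

\section{Long-Run Behavior of the Blocking Model}\label{sec:long}

In this section the policy is $\pi(x,b)=b\one\{x\ge b\}$, so that $h(0)=0$ and $h(\infty)=\beta$.

\subsection{Steady State Behavior of the Fluid Model}

Accepting every request would cost $p^*\beta$ in poundage per unit time. If $\delta<p^*\beta$, we call $m^*$ an \emph{equilibrium} when $h_-(m^*)\le\delta/p^*\le h_+(m^*)$. The equilibria form a nonempty compact interval in $(0,\infty)$. It is a single point for all but countably many $\delta\in(0,p^*\beta)$, and for all of them if $b$ is exponential.

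\begin{proposition}\label{prop:steady}
As $t\to\infty$ outside a null set, $\alpha(t)\to\min(\beta,\delta/p^*)$ and $m'(t)\to(\delta-p^*\beta)^+$, where $\delta/0=\infty$. If $\delta<p^*\beta$ and the equilibrium $m^*$ is unique, then $m(t)\to m^*$.
\end{proposition}
\begin{proof} See Appendix \ref{app:steady}. \end{proof}

\subsection{Error Rates and Time Horizons}

\begin{theorem}\label{thm:regimes}
(Error of the Blocking Model) Let the sizes be light-tailed, and put $e_\eta(T)=\E\|M_\eta-m\|_T$. The following hold for all $\eta\ge1$ and $T\ge T_0$, where $T_0$ and the implied constants depend on the model but not on $\eta$ or $T$.
\begin{enumerate}
\item[(a)] If $\delta>p^*\beta$, which includes the case $p^*=0$, then $e_\eta(T)\asymp\sqrt{T/\eta}$.
\item[(b)] If $\delta=p^*\beta$, $b$ is exponential and $\E s<\infty$, then $e_\eta(T)\asymp\sqrt{T/\eta}$.
\item[(c)] If $\delta<p^*\beta$ and, near an equilibrium $m^*$, the law of $b$ has a density bounded away from $0$ and $\infty$, then
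\[
e_\eta(T)\asymp\sqrt{\frac{\log T}{\eta}}+\frac{\log T}{\eta}.
\]
\item[(d)] If $b$ takes finitely many values, and $h_-(m^*)<\delta/p^*<h_+(m^*)$ for some $m^*\ne M_0$, then
\[
e_\eta(T)\asymp\frac1{\sqrt\eta}+\frac{\log T}{\eta}.
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:regimes}. \end{proof}

Cases (a)--(c) cover every choice of parameters with exponential sizes and finite mean trial time. When donations fall short, the horizon can be found with no regularity assumption on $b$ beyond uniqueness of the equilibrium. The approximation at a single time then never breaks down.

\begin{theorem}\label{thm:horizon}
(Time Horizons) Let the sizes be light-tailed, let $T_\eta\ge1$, and let $\eta\to\infty$.
\begin{enumerate}
\item[(i)] In cases (a) and (b), $\|M_\eta-m\|_{T_\eta}\to0$ in probability if and only if $T_\eta=o(\eta)$.
\item[(ii)] If $\delta<p^*\beta$ and the equilibrium is unique, then $\|M_\eta-m\|_{T_\eta}\to0$ in probability if and only if $\log T_\eta=o(\eta)$.
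\item[(iii)] Under the assumptions of (ii), $\sup_{t\ge0}\E|M_\eta(t)-m(t)|\to0$. In cases (c) and (d) this supremum is $O(\eta^{-1/2})$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:horizon}. \end{proof}

Heavy-tailed trial times can produce horizons between these two extremes.

\begin{example}\label{ex:poly}
In Example \ref{ex:atom} take $d$ exponential, $p\equiv1/2$, $\delta=\beta/2$ and $\P(s>t)=(1+t)^{-\zeta}$ with $0<\zeta<1$. For $T_\eta\ge2$, we have $\|M_\eta-m\|_{T_\eta}\to0$ in probability if and only if $T_\eta^{\zeta}\log T_\eta=o(\eta)$. The details are in Appendix \ref{app:poly}.
\end{example}

\section{Conclusion}

The fluid limit of a bail fund needs only a monotone policy and finite mean sizes. With light-tailed sizes and positive mean poundage, the order of its error on any horizon can be read from the fluid path. For the blocking model under light tails, the approximation lasts far longer for an underfunded CBF with a unique equilibrium than for a CBF in surplus, because blocking corrects the fluctuations of the balance.

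Our results identify orders of magnitude and not leading constants. They also use the independence of the bail amount from the poundage and the trial time. Dependent marks, and matching bounds for heavy-tailed sizes, are not treated here.

\begin{thebibliography}{99}
\bibitem{CH} P. Chakraborty and H. Honnappa. A many-server functional strong law for a non-stationary loss model. arXiv:1912.13067.
\bibitem{En} H. Engler. On nonlinear scalar Volterra integral equations. I. \emph{Trans. Amer. Math. Soc.} 291 (1985), 319--336.
\bibitem{GZP} S. Gunluk, Y. Zhang and J. Pender. Simulating justice: Simulation of stochastic models for community bail funds. \emph{Proceedings of the 2023 Winter Simulation Conference}.
\bibitem{HR} J. M. Harrison and M. I. Reiman. Reflected Brownian motion on an orthant. \emph{Ann. Probab.} 9 (1981), 302--308.
\bibitem{KS} T. Kiffe and M. Stecher. Existence and uniqueness of solutions to abstract Volterra integral equations. \emph{Proc. Amer. Math. Soc.} 68 (1978), 169--175.
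\bibitem{Le} J. J. Levin. The qualitative behavior of a nonlinear Volterra equation. \emph{Proc. Amer. Math. Soc.} 16 (1965), 711--718.
\bibitem{Os} M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.} 15 (1987), 897--919.
\bibitem{Pr} A. Prodhomme. Strong Gaussian approximation of metastable density-dependent Markov chains on large time scales. arXiv:2010.06861.
\bibitem{vH} R. van Handel. On the spectral norm of Gaussian random matrices. \emph{Trans. Amer. Math. Soc.} 369 (2017), 8161--8178.
\bibitem{WC1} M. Wang and P. Chakraborty. Fluid limits for time-varying many-server loss systems via discontinuous Volterra equations. arXiv:2511.07650.
\bibitem{WC2} M. Wang and P. Chakraborty. Volterra-Skorokhod reflection and fluid limits of loss queues. arXiv:2610.22607.
\bibitem{ZP} Y. Zhang and J. Pender. Community bail fund systems: Fluid limits and approximations. arXiv:2507.05490.
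\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of the Results in Section \ref{sec:fluid}}

\subsubsection{Proof of Lemma \ref{lem:comp}}\label{app:comp}

Put $B=A_1-A_2$, $\phi(t)=\|B\|_t$ and $g=f_1-f_2+\mu*B$, so that $x_1-x_2=g-B$. Fix $t\le T$. At a.e.\ $u\le t$ with $B(u)>\|g\|_t+\epsilon$, we have $x_1(u)<x_2(u)-\epsilon$ and hence $B'(u)\le\gamma$. Since $B(0)=0$, it follows that $B\le\|g\|_t+\epsilon+\gamma T$ on $[0,t]$. The same holds for $-B$.

Also $\|g\|_t\le\|f_1-f_2\|_T+\mu*\phi(t)$. Therefore $\phi\le\Delta+\mu*\phi$ on $[0,T]$. Iterating, and using $\mu^{*n}([0,T])\to0$, gives $\phi(t)\le\Delta U_t$. Consequently $\|g\|_T\le\Delta+\Delta(U_T-1)=\Delta U_T$, and both bounds follow. \qed

\subsubsection{Proof of Lemma \ref{lem:noise}}\label{app:noise}

We use the filtration in which all marks of a donation or request are revealed at its arrival. Each of $\xi^d$, $\xi^b$ and $\xr$ has the form
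\begin{equation}\label{eq:X}
X(t)=\frac1\eta\int g(u,y)\one\{u+s(y)\le t\}\,\tilde N(du,dy).
\end{equation}
Here $N$ is a Poisson measure of times $u>0$ and marks $y$, with intensity $\nu=\eta\lambda\,du\,P(dy)$, and $\tilde N=N-\nu$. The integrand $g$ is predictable and satisfies $0\le g(u,y)\le\bar g(y)$, where $\bar g>0$ is the size $d$ or $b$. The delay $s(y)$ is the trial time for $\xr$, and is zero for the other two. It suffices to bound $X$.

For an interval $J$, write $\one_J$ for $\one\{u+s(y)\in J\}$. Fix $I=(\tau,\tau+\ell]$ and $k\ge2$. We may assume that $V=\eta\lambda\ell\,\E\bar g^2$ is finite. Put $\chi_j=\sqrt{2^{-j}V/k}$. For $j\ge0$, divide $I$ into $2^j$ equal \emph{cells of level $j$}. Integrating first in $u$ shows that each such cell $J$ satisfies
\begin{equation}\label{eq:cell}
\nu(\bar g^2\one_J)\le2^{-j}V=k\chi_j^2 .
\end{equation}

\paragraph{Step 1: One level.} Let $Y_j$ be the maximum of $|\tilde N(\psi)|$ over the $2^{j+1}$ integrands
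\[
\psi=g\one\{\bar g\le\chi_j\}\one_J\qquad\text{and}\qquad\psi=\bar g\one\{\chi_{j+1}<\bar g\le\chi_j\}\one_J,
\]
where $J$ is a cell of level $j$. The function $\varphi=\pm\psi/\chi_j$ is predictable, with $|\varphi|\le1$ and $\nu(\varphi^2)\le k$. The exponential supermartingale of a Poisson measure gives $\E\exp\{\tilde N(\varphi)-\nu(e^\varphi-1-\varphi)\}\le1$. As $e^x-1-x\le x^2$ for $|x|\le1$, we get $\E e^{\tilde N(\varphi)}\le e^k$. Hence $\E e^{Y_j/\chi_j}\le2^{j+2}e^k$, which implies $\|Y_j\|_{L^k}\le C\chi_j(k+j)$.

\paragraph{Step 2: Chaining.} For $t\in I$, let $t_j$ be the largest point of $\tau+2^{-j}\ell\,\mathbb Z$ not exceeding $t$, and let $t_{-1}=\tau$. Then
\[
\one_{(\tau,t]}=\one\{\bar g>\chi_0\}\one_{(\tau,t]}+\sum_{j\ge0}\one\{\bar g\le\chi_j\}\one_{(t_{j-1},t_j]}+\sum_{j\ge0}\one\{\chi_{j+1}<\bar g\le\chi_j\}\one_{(t_j,t]} .
\]
If nonempty, $(t_{j-1},t_j]$ is a cell of level $j$, and $(t_j,t]$ is contained in such a cell. Integrate the identity against $g\,d\tilde N$. The terms of the first sum are bounded by $Y_j$. For the remaining terms use \eqref{eq:cell} and the inequality $|\tilde N(\psi)|\le|\tilde N(\psi')|+2\nu(\psi')$, valid for $0\le\psi\le\psi'$. With $G=\tilde N(\bar g\one\{\bar g>\chi_0\}\one_I)$, this gives
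\[
\eta\sup_{t\in I}|X(t)-X(\tau)|\le|G|+\frac{2V}{\chi_0}+\sum_{j\ge0}\Bigl(2Y_j+\frac{2k\chi_j^2}{\chi_{j+1}}\Bigr).
\]
By Step 1, the $L^k$ norm of the right side is at most $\|G\|_{L^k}+C\sqrt{kV}$, with $C$ universal.

Since $\|G\|_{L^2}\le\sqrt V$, the first claim follows. For light-tailed sizes, $\log\E e^{\theta G}\le\eta\lambda\ell\,\E[e^{|\theta|\bar g}-1-|\theta|\bar g]\le C\eta\ell\theta^2$ for $|\theta|\le\kappa/2$. Hence $\|G\|_{L^k}\le C(\sqrt{k\eta\ell}+k)$, which gives the second claim. \qed

\subsubsection{Proof of Theorem \ref{thm:fluid}}\label{app:fluid}

\paragraph{Existence.} Define $A_n(t)=\int_0^th(m_n(\lfloor nu\rfloor/n))\,du$ and $m_n=M_0+\delta t-A_n+\mu*A_n$, recursively over intervals of length $1/n$. These functions are Lipschitz uniformly in $n$. Along a subsequence they converge locally uniformly to $A$ and $m$ satisfying the equation in \eqref{eq:fluid}. By Fatou's lemma, $\int_Ih_-(m)\le A(I)\le\int_Ih_+(m)$ for every interval $I$. Differentiation gives the inequalities in \eqref{eq:fluid}.

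\paragraph{Uniqueness and rate.} Since $h_+(x)\le h_-(x')$ for $x<x'$, Lemma \ref{lem:comp} applies with $\epsilon=\gamma=0$ to any two fluid solutions, and shows that they coincide. By \eqref{eq:decomp} it also gives
\begin{equation}\label{eq:path}
\|A_\eta-A\|_T\le U_T\|\xi\|_T,\qquad\|M_\eta-m\|_T\le2U_T\|\xi\|_T .
\end{equation}
Now \eqref{eq:rate} follows from Lemma \ref{lem:noise}.

\paragraph{Almost sure convergence.} Fix $L>0$, and split each process \eqref{eq:X} according to whether $\bar g\le L$. Appendix \ref{app:noise} applies to the first part, with envelope $\bar g\wedge L$. The supremum of this part on $[0,T]$ has fourth moment $O(\eta^{-2})$, so it tends to zero almost surely by the Borel--Cantelli lemma. The supremum of the second part is at most
\[
\frac1\eta\sum_{i\le N(\eta T)}\bar g_i\one\{\bar g_i>L\}+\lambda T\,\E[\bar g;\,\bar g>L],
\]
where $N$ is $N^d$ or $N^b$, and the $\bar g_i$ are the corresponding sizes. By the strong law, this tends to $2\lambda T\,\E[\bar g;\,\bar g>L]$. Letting $L\to\infty$ shows that $\|\xi\|_T\to0$ almost surely, and \eqref{eq:path} finishes the proof. \qed

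\subsection{Proof of the Results in Section \ref{sec:order}}

Write $\rho=\rho_\eta(T)$. In this subsection, constants depend only on the quantities listed in Theorem \ref{thm:main}.

\subsubsection{Proof of the Upper Bound in Theorem \ref{thm:main}}\label{app:upper}

Let $r=2\rho$. This level is not admissible, and $\eta r\ge c$ by Lemma \ref{lem:range}. Fix an integer $K\ge1$. For each sign separately, cut $(0,T]$ into consecutive intervals $I_1,\dots,I_{n_0}$ with $\Gamma_r^\pm(I_i)=r$ for $i<n_0$ and $\Gamma_r^\pm(I_{n_0})\le r$. All of them are $r$-slack. Merge them into \emph{blocks} of $K$ consecutive intervals, where the last block may have fewer.

\paragraph{Step 1: Small oscillations imply a small error.} Suppose that $\osc_JW\le Kr$ for every block $J$ of either sign. For $0\le u\le t\le T$, split $\pm W((u,t])-\Gamma^\pm_r((u,t])$ over the blocks of that sign. The first and last blocks meeting $(u,t]$ contribute at most $Kr$ each. Any block $J$ in between has $\Gamma^\pm_r(J)=Kr$, and so contributes at most zero. Lemma \ref{lem:exc} gives $\|Z\|_T\le r+q\|Z\|_T+2Kr$. By \eqref{eq:ZW}, $\|z\|_T\le6Kr/p^*$.

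\paragraph{Step 2: Length and number of the blocks.} Fix a sign, and order its blocks $J_1,J_2,\dots$ by decreasing length. Each of $J_1,\dots,J_n$ contains an $r$-slack interval of length at least $|J_n|/K$. As $r$ is not admissible,
\[
|J_n|\le\frac{K\eta r^2}{\log(n+1)} .
\]
Likewise, $I_1,\dots,I_{n_0-1}$ are $r$-slack and have length at least $r/\beta$, which forces $\log n_0\le\beta\eta r$. Hence $\log(n+1)\le\log2+\beta\eta r\le C\eta r$ for every block index $n$.

\paragraph{Step 3: Union bound.} Let $\epsilon\in(0,1)$ and $K\ge3/\epsilon$. Apply \eqref{eq:Wosc} to $J_n$ with $k=\epsilon K\log(n+1)\ge2$. By Step 2, $\|\osc_{J_n}W\|_{L^k}\le C\sqrt\epsilon\,Kr$. Fix $\epsilon$ so that $C\sqrt\epsilon\le1/e$. Markov's inequality gives $\P(\osc_{J_n}W>Kr)\le e^{-k}=(n+1)^{-\epsilon K}$. By Step 1,
\[
\P\bigl(\|z\|_T>12K\rho/p^*\bigr)\le2\sum_{n\ge1}(n+1)^{-\epsilon K}\le C2^{-\epsilon K}
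\]
for all integers $K\ge3/\epsilon$. This is the stated tail bound. \qed

\subsubsection{Proof of the Lower Bound in Theorem \ref{thm:main}}\label{app:lower}

Put $\Lambda=\max(1,16\beta/\delta)$ and $K=\lceil64\lambda_d\Lambda^2/\delta^2\rceil$. Let $C_0$ be a large constant, to be fixed in Step 2.

Suppose first that $\eta\rho\le2C_0$. With probability at least $c$, a donation of size at least $d^*$ arrives during $(0,1/\eta]\subset(0,T]$. Then $z$ jumps by at least $d^*/\eta$, so $\|z\|_T\ge d^*/(2\eta)\ge c\rho$.

Otherwise choose an admissible $r\ge\rho/2$, so that $\eta r\ge C_0$. Let $I_1,\dots,I_n$ be the corresponding intervals of length $\ell$, in time order.

\paragraph{Step 1: Signs and subintervals.} If $\ell\ge16r/\delta$, put $r'=r$ and choose signs $\varsigma_i$ with $\Gamma_r^{\varsigma_i}(I_i)\le r'$. If $\ell<16r/\delta$, put $r'=\Lambda r$ and take all $\varsigma_i=+$. In that case too, $\Gamma_r^{\varsigma_i}(I_i)\le\beta\ell\le r'$. Cut $I_i$ into $K$ equal parts. One of them, $J_i=(u_i,t_i]$, satisfies
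\[
\Gamma^{\varsigma_i}_r(J_i)\le r'/K,\qquad|J_i|=\ell':=\ell/K .
\]
Decompose $W(J_i)=Y_i+R_i$, where
\[
Y_i=\int_{J_i}U(J_i-v)\,d\xi^d(v),\qquad
R_i=\int_{(0,u_i]}U(J_i-v)\,d\xi^d(v)+\int(\xr-\xi^b)(J_i-s)\,U(ds).
\]
The $Y_i$ are independent. Since $U$ has a unit atom at zero, $1\le U(J_i-v)\le1/p^*$ for $v\in J_i$. Define
\[
\tau=\frac{6\sigma}{p^*}\sqrt{\ell'/\eta},\qquad x=\frac{2r'}K+\tau,\qquad\mathcal E_i=\{\varsigma_iY_i\ge x\}.
\]

\paragraph{Step 2: A large donation fluctuation.} Let $\theta=2x/(\delta\ell')$. Let $Q$ be the law obtained by multiplying the donation rate on $J_i$ by $1+\varsigma_i\theta$. A minus sign occurs only if $\ell\ge16r/\delta$. In that case $\eta\ell'\ge16C_0/(\delta K)$, and for large $C_0$,
\[
\theta=\frac{4r}{\delta\ell}+\frac{12\sigma}{\delta p^*\sqrt{\eta\ell'}}\le\frac12 .
\]
So $Q$ is well defined. Under $Q$, the mean of $\varsigma_iY_i$ is at least $\theta\delta\ell'=2x$. Its variance is at most
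\[
\frac{(1+\theta)\sigma^2\ell'}{(p^*)^2\eta}\le\frac{x^2}{36}+\frac{2\sigma^2x}{\delta(p^*)^2\eta}\le\frac{x^2}2,
\]
where the last step holds for large $C_0$ because $\eta x\ge2C_0/K$. Thus $Q(\mathcal E_i)\ge1/2$.

Using $(1+a)\log(1+a)-a\le a^2$ for $a>-1$, together with $\eta r^2/\ell=\log(n+1)$, we bound the relative entropy:
\[
\mathrm{KL}(Q\|\P)\le\eta\lambda_d\ell'\theta^2=\frac{4\lambda_d\eta x^2}{\delta^2\ell'}\le\frac{32\lambda_d\Lambda^2}{\delta^2K}\log(n+1)+C\le\frac12\log(n+1)+C .
\]
The entropy inequality $Q(\mathcal E)\log(1/\P(\mathcal E))\le\mathrm{KL}(Q\|\P)+\log2$ now gives $\P(\mathcal E_i)\ge c/(n+1)$. By independence, $\P(\bigcup_i\mathcal E_i)\ge c$.

\paragraph{Step 3: The other noise does not cancel it.} Let $\mathcal G_i$ be generated by the donations after time $u_i$. The first term of $R_i$ is independent of $\mathcal G_i$. Its second moment is at most
\[
\frac{\sigma^2}\eta\int U(J_i-v)^2dv\le\frac{\sigma^2\ell'}{(p^*)^2\eta}.
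\]
The request measure remains Poisson when the whole donation process is added to the filtration at time zero. By \eqref{eq:X} and the It\^o isometry, $\xi^b(J_i-s)$ and $\xr(J_i-s)$ therefore have second moments at most $\sigma^2\ell'/\eta$, conditionally on all donations. Minkowski's inequality gives $\E[R_i^2\mid\mathcal G_i]\le(\tau/2)^2$. Hence $\P(|R_i|\le\tau\mid\mathcal G_i)\ge3/4$.

The event that $i$ is the last index for which $\mathcal E_i$ occurs belongs to $\mathcal G_i$. Summing over these disjoint events, we find that with probability at least $c$ there is an $i$ with $\varsigma_iW(J_i)\ge2r'/K$.

\paragraph{Step 4: The policy does not cancel it.} On this event, suppose that $\|z\|_T\le r$. Monotonicity of $h$ gives $\varsigma_iB(J_i)\le\Gamma_r^{\varsigma_i}(J_i)\le r'/K$. By \eqref{eq:ZW}, $\varsigma_iZ(J_i)\ge r/K$, and so $\|z\|_T\ge p^*r/(2K)$. The same bound is trivial if $\|z\|_T>r$. Since $r\ge\rho/2$, the proof is complete. \qed

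\subsection{Proof of the Results in Section \ref{sec:long}}

Constants may now depend on the whole model, but not on $\eta$, $T$ or $r$.

\subsubsection{Proof of Proposition \ref{prop:steady}}\label{app:steady}

We have $m'=\delta-\alpha+\mu*\alpha$ a.e. Let $\overline\alpha$ and $\underline\alpha$ be the essential upper and lower limits of $\alpha$ at infinity. Those of $\mu*\alpha$ lie in $[q\underline\alpha,q\overline\alpha]$.

Suppose that $\delta+q\overline\alpha<\overline\alpha$. Choose $\delta+q\overline\alpha<c_1<c_2<\overline\alpha$, and let $x_0=\inf\{x:h(x)>c_2\}$, which is finite. For a.e.\ large $t$, we have $m'\le c_1-\alpha$. Where $m>x_0$, this gives $m'\le c_1-c_2<0$. So eventually $m\le x_0$. Where $m<x_0$, we have $\alpha\le c_2$. Almost everywhere on $\{m=x_0\}$ we have $m'=0$, and so $\alpha\le c_1$ there for large $t$. Hence $\overline\alpha\le c_2$, a contradiction. Thus $\overline\alpha\le\min(\beta,\delta/p^*)$.

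If $\underline\alpha<\min(\beta,\delta/p^*)$, choose $\underline\alpha<c_2<c_1<\min(\beta,\delta+q\underline\alpha)$ and $x_0=\sup\{x:h(x)<c_2\}$. The same argument with the inequalities reversed gives $\underline\alpha\ge c_2$, again a contradiction. This proves the limit of $\alpha$, and that of $m'$ follows.

If $m^*$ is the only equilibrium, then $h(m^*-\epsilon)<\delta/p^*<h(m^*+\epsilon)$ for every $\epsilon>0$. Since $\alpha\to\delta/p^*$ and $m$ is continuous, $m\to m^*$. \qed

\subsubsection{Supporting Estimates}\label{app:support}

Consider the condition
\begin{equation}\label{eq:restore}
\min\bigl\{h(m(t)+r)-\alpha(t),\ \alpha(t)-h(m(t)-r)\bigr\}\ge\gamma>0\qquad\text{for a.e. }t\ge T_1 .
\end{equation}
The equilibrium is unique in cases (c) and (d). Proposition \ref{prop:steady} gives \eqref{eq:restore} in three situations.
\begin{itemize}
\item If $\delta<p^*\beta$ and the equilibrium is unique, then for each $\epsilon>0$ there are $\gamma$ and $T_1$ such that \eqref{eq:restore} holds for all $r\ge\epsilon$.
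\item In case (c), $h$ is bi-Lipschitz near $m^*>0$. So \eqref{eq:restore} holds for all $r>0$, with a fixed $T_1$ and $\gamma=c\min(r,1)$.
\item In case (d), $\alpha(t)$ eventually lies in a compact subinterval of $(h_-(m^*),h_+(m^*))$, which forces $m(t)=m^*$. So \eqref{eq:restore} holds for all $r>0$, with a fixed $T_1$ and $\gamma=c$.
\end{itemize}
If $r$ is admissible and satisfies \eqref{eq:restore}, then
\begin{equation}\label{eq:pack}
\eta r^2\le\max\Bigl\{2T_1,\ \frac{2r}\gamma\log\Bigl(1+\frac{\gamma T}{2r}\Bigr)\Bigr\}.
\end{equation}
Indeed, $\eta r^2=\ell\log(n+1)\le\ell\log(1+T/\ell)$, and the last expression increases with $\ell$. This settles the case $\ell\le2r/\gamma$. If $\ell>2r/\gamma$, then at least half of each of the $n$ slack intervals lies in $(0,T_1]$, so $\eta r^2\le n\ell\le2T_1$.

\subsubsection{Proof of Theorem \ref{thm:regimes}}\label{app:regimes}

When $p^*>0$, Theorem \ref{thm:main} reduces the claims to estimates of $\rho=\rho_\eta(T)$. Lemma \ref{lem:range} already gives $c\log T/\eta\le\rho\le\sqrt{T/\eta}$.

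\paragraph{Case (a), $p^*>0$.} Let $c_0=(\delta-p^*\beta)/2$, and choose $x_1$ with $\beta-h(x_1)\le c_0/8$. By Proposition \ref{prop:steady}, there is $T_1$ such that $m\ge x_1$ and $m'\ge c_0$ a.e.\ on $[T_1,\infty)$. There $\alpha=h(m)$ a.e., since $h$ has only countably many jumps. A change of variables gives
\[
\Gamma_r^+((T_1,T])\le\frac1{c_0}\int_{x_1}^\infty[h(x+r)-h(x)]\,dx\le\frac{r(\beta-h(x_1))}{c_0}\le r .
\]
So $(T_1,T]$ is $r$-slack for all $r$. Taking $n=1$ gives $\rho^2\ge(T-T_1)\log2/\eta$.

\paragraph{Case (a), $p^*=0$.} Now $\mu$ is a probability measure. With $\bar\mu(t)=\mu((t,\infty))$,
\[
\xi(t)-z(t)=B(t)-\mu*B(t)=\int_0^t\bar\mu(t-u)B'(u)\,du .
\]
Since $\bar\mu\downarrow0$, there is $\epsilon_1$ such that $\beta\int_0^{\epsilon/c_0}\bar\mu\le\epsilon/4$ for all $\epsilon\ge\epsilon_1$. Take $c_0,x_1,T_1$ as above, with $T_1$ so large that $m(T_1)\ge x_1+\epsilon_1$. Let $\epsilon=\|z\|_T$, and for $t\le T$ split the integral into three parts.

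The times $u\le T_1$ contribute $B_1(t)-\mu*B_1(t)$, where $B_1=B(\cdot\wedge T_1)$. By \eqref{eq:path}, this is at most $2U_{T_1}\|\xi\|_{T_1}$ in absolute value. At the times $u>T_1$ with $m(u)\ge x_1+\epsilon$, use $|B'|\le h(m+\epsilon)-h(m-\epsilon)$. By the same change of variables, they contribute at most $2\epsilon(\beta-h(x_1))/c_0\le\epsilon/4$. The remaining times form an interval of length at most $\epsilon/c_0$, which is empty unless $\epsilon>\epsilon_1$. As $|B'|\le\beta$, they also contribute at most $\epsilon/4$. Therefore
\begin{equation}\label{eq:pzero}
\|z-\xi\|_T\le\tfrac12\|z\|_T+2U_{T_1}\|\xi\|_{T_1}.
\end{equation}
By Lemma \ref{lem:noise}, it follows that $\E\|z\|_T^2\le CT/\eta$ for $T\ge T_1$.

Conditionally on the donations, $\xi(T)$ has mean $\xi^d(T)$. The second moment of $\xi^d(T)$ has order $T/\eta$, and its fourth moment is $O((T/\eta)^2)$. By the Jensen and H\"older inequalities, $\E\|\xi\|_T\ge\E|\xi^d(T)|\ge c\sqrt{T/\eta}$. Now \eqref{eq:pzero} gives $\frac32e_\eta(T)\ge(c\sqrt T-C)/\sqrt\eta$, which suffices for large $T_0$.

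\paragraph{Case (b).} Let $\bar h=\beta-h$. Then $\bar h(x)=\lambda_b(x+b^*)e^{-x/b^*}$ for $x\ge0$, and $\bar h=\beta$ on $(-\infty,0]$. Hence $0\le-\bar h'/\bar h\le1/b^*$, and this ratio tends to $1/b^*$ at infinity.

Put $D(t)=p^*(\beta t-A(t))$, so that $D'=p^*\bar h(m)$. Since $\delta=p^*\beta$,
\[
m(t)=M_0+D(t)-\int[A(t)-A(t-s)]\,\mu(ds),
\]
and the integral lies in $[0,\beta\,\E s]$. So $m-D$ is bounded, and $\bar h(m)\asymp\bar h(D)$. By Proposition \ref{prop:steady}, $\bar h(m(t))\to0$, and hence $D\to\infty$. For large $t$,
\[
\Bigl(\frac1{\bar h(D)}\Bigr)'=p^*\cdot\frac{-\bar h'(D)}{\bar h(D)}\cdot\frac{\bar h(m)}{\bar h(D)}\ge c .
\]
Thus $h(m+r)-h(m)\le r\bar h(m)/b^*\le Cr/t$ for large $t$. For a small fixed $\epsilon$ and large $T$, the interval $((1-\epsilon)T,T]$ is then $r$-slack for all $r$. This gives $\rho^2\ge\epsilon T\log2/\eta$.

\paragraph{Case (c).} With $\gamma=c\min(r,1)$, inequality \eqref{eq:pack} gives $\eta r^2\le C\max(1,r)\log T$ for every admissible $r$. This is the upper bound.

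Since $h$ is bounded and is Lipschitz near $m^*$, we have $h(m(t)+r)-\alpha(t)\le Cr$ for all $r>0$ and a.e.\ large $t$. So $(0,T]$ contains at least $cT$ disjoint intervals of length $1/C$ that are $r$-slack for every $r$. Hence $\rho\ge c\sqrt{\log T/\eta}$.

\paragraph{Case (d).} Apply \eqref{eq:pack} with $\gamma=c$. An admissible $r$ with $\eta r^2>\max(1,2T_1)$ satisfies $\eta r\le C\log(1+CT\sqrt\eta)\le C(\log T+\sqrt\eta)$. This is the upper bound.

The path $m$ moves continuously from $M_0$ to $m^*\ne M_0$. So on some time interval it stays at distance greater than some $r_0>0$ from all values of $b$. This interval is $r$-slack for $r\le r_0$. Hence $r=c/\sqrt\eta$ is admissible, with $n=1$. \qed

\subsubsection{Proof of Theorem \ref{thm:horizon}}\label{app:horizon}

\paragraph{Part (i).} For $T\ge T_0$ we have $\E\|z\|_T\ge c\sqrt{T/\eta}$ by Theorem \ref{thm:regimes}. We also have $\E\|z\|_T^2\le CT/\eta$, by \eqref{eq:rate} or \eqref{eq:pzero}. The second bound gives sufficiency. Together with the Paley--Zygmund inequality, the two bounds give necessity.

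\paragraph{Part (ii).} We use Theorem \ref{thm:main}. Necessity follows from Lemma \ref{lem:range}. Suppose that $\log T_\eta=o(\eta)$, fix $\epsilon>0$, and take $\gamma$ and $T_1$ as in Appendix \ref{app:support}. By \eqref{eq:pack}, an admissible $r\ge\epsilon$ would give either $\eta\epsilon^2\le2T_1$ or $\eta\epsilon\le(2/\gamma)\log(1+\gamma T_\eta/(2\epsilon))$. Both fail for large $\eta$. Hence $\rho_\eta(T_\eta)\to0$.

\paragraph{Part (iii).} Let $\eta\ge1$, and let $r,\gamma,T_1$ satisfy \eqref{eq:restore}. Then $\Gamma_r^\pm((u,v])\ge\gamma(v-u-T_1)$. Define
\[
S(t)=\sup_{v\le t}\bigl\{|Z(v)|-\gamma(t-v)\bigr\},\qquad Y(t)=\sup_{0\le u\le t}\bigl\{\osc_{(u,t]}W-p^*\gamma(t-u)\bigr\}.
\]
Note that $|Z(t)|\le S(t)\le\|Z\|_t$, and that $\|Z\|_t$ is integrable. For $u\le t$ we have $|Z(u-s)|\le S(t-s)+\gamma(t-u)$, and hence $\mu*|Z|(u)\le\mu*S(t)+q\gamma(t-u)$. Applying Lemma \ref{lem:exc} at each time $v\in[0,t]$ gives
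\[
S(t)\le r+\gamma T_1+\mu*S(t)+Y(t).
\]
By \eqref{eq:Wosc} with $k=4$, and the inequality $(x-a)^+\le x^4/a^3$,
\[
\E Y(t)\le\E\osc_{(t-1,t]}W+\sum_{j\ge0}\E\bigl(\osc_{(t-2^{j+1},t]}W-p^*\gamma2^j\bigr)^+\le C\bigl(\eta^{-1/2}+\eta^{-2}\gamma^{-3}\bigr),
\]
with $C$ independent of $t$ and $\gamma$. Take expectations in the inequality for $S$, and then the supremum over a bounded range of $t$. The term $\mu*S$ can be absorbed, because $\mu$ has mass $q<1$. With \eqref{eq:ZW}, we obtain
\[
\sup_{t\ge0}\E|z(t)|\le\frac2{p^*}\bigl(r+\gamma T_1+C\eta^{-1/2}+C\eta^{-2}\gamma^{-3}\bigr).
\]
For any $r>0$, we may decrease $\gamma$ until $\gamma T_1\le r$. Letting $\eta\to\infty$ and then $r\to0$ proves the first claim. In cases (c) and (d), $T_1$ is fixed, and we take $r=\eta^{-1/2}$ and $\gamma=c\eta^{-1/2}$. \qed

\subsubsection{Details of Example \ref{ex:poly}}\label{app:poly}

Here $U((t,\infty))=\sum_{n\ge1}2^{-n}\P(s_1+\dots+s_n>t)$. The first term bounds this from below. The inequality $\P(s_1+\dots+s_n>t)\le n\P(s>t/n)\le n^2(1+t)^{-\zeta}$ bounds it from above. Since $m\equiv1$ and $\alpha(t)=\delta U_t$, for every $r>0$ we get
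\[
h(m+r)-\alpha(t)=\delta\,U((t,\infty))\asymp(1+t)^{-\zeta},\qquad\alpha(t)-h(m-r)\ge\delta .
\]
Let $T\ge2$. Every $r$-slack interval in $(0,T]$ has length at most $CrT^\zeta$. An admissible $r\ge\epsilon$ therefore satisfies
\[
\eta r^2\le\ell\log(1+T/\ell)\le CrT^\zeta\log(1+T/\epsilon).
\]
Hence $\rho_\eta(T_\eta)\to0$ if $T_\eta^\zeta\log T_\eta=o(\eta)$.

Conversely, for some $c\le1/2$, every interval in $(T/2,T]$ of length at most $crT^\zeta$ is $r$-slack. Take $n=\lfloor T^{1-\zeta}\rfloor$ and $r=\min\{1,\,cT^\zeta\log(n+1)/\eta\}$. Then $\ell\le crT^\zeta$ and $n\ell\le T/2$, so $r$ is admissible. Hence $\rho_\eta(T_\eta)\to0$ forces $T_\eta^\zeta\log T_\eta=o(\eta)$. Theorem \ref{thm:main} gives the claim. \qed

\end{document}
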